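# The cost of a differential constraint in regularized vector field learning with Gaussian-derivative kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-valued kernels obtained by differentiating a Gaussian are a standard way to build a law, such as zero divergence, into a learned vector field. We determine how such a law affects the worst-case cost of solving regularized least-squares to high accuracy. For planar inputs, and kernels generated by a homogeneous constant-coefficient differential operator of constant rank, there are exactly two cases. If the kernel imposes no differential constraint, then $N$ arbitrary weighted samples can be fitted with regularization $\lambda$ and accuracy $\epsilon$ in $N\,\mathrm{polylog}(N/\lambda\epsilon)$ operations. If it imposes any differential constraint, then $N^{\omega/2}\,\mathrm{polylog}(N/\lambda\epsilon)$ operations suffice, where $\omega>2$ is an exponent for matrix multiplication. An algorithm with a smaller exponent would solve dense, polynomially conditioned linear systems with exponent below $\omega$. The hard instances have inverse-polynomial $\lambda$ and $\epsilon$. The two cases are also separated unconditionally, by the numerical ranks of far-field blocks of the inverse matrix. In every fixed dimension at least two, the same reduction applies to the divergence-free and the curl-free kernel, while every fixed proper mixture of the two admits a nearly linear algorithm.

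*Keywords:* Vector field learning; Regularization; Divergence-free kernel; Curl-free kernel; Hierarchical matrix; Computational complexity

## 1. Introduction

A vector field can be learned from $N$ samples by minimizing a weighted squared error plus a squared norm in a reproducing kernel Hilbert space (RKHS) [1]. This method, vector-valued regularized least-squares (RLS), leads to a dense linear system whose standard solution takes $O(N^3)$ operations. Ma et al. [2] meet this system in every iteration of an EM algorithm for mismatch removal. They restrict the field to the span of $M$ random basis functions, which lowers the cost to $O(M^2N)$. This is linear in $N$ as long as $M$ stays bounded. When the samples spread over many kernel bandwidths, however, $M$ has to grow, and it can be of order $N$.

Two families of kernels are used in [2]: decomposable Gaussian kernels, and convex combinations of the divergence-free and curl-free kernels [3,4]. Both arise by applying a differential operator to a Gaussian. The same construction is used to impose other linear laws on a field [5].

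We ask for which of these kernels the full RLS problem can be solved in nearly linear time on all data. One might expect a constraint to help, since it removes degrees of freedom. We find the opposite. A constraint lets a chain of samples carry a number over a long distance, and three nearby chains enforce a linear equation. A training set can then simulate a general linear system. For constant-rank operators in the plane, this is the only obstruction to a nearly linear algorithm.

### 1.1. Related work

Random basis functions can preserve statistical accuracy when the effective dimension is small [6], but they do not solve the linear system for arbitrary data. Schäfer et al. [7,8] give nearly linear factorizations for Green's functions of elliptic boundary value problems. Their bounds depend on the homogeneity of the points, and the treatment of additive noise in [8] rests on an unproved decay property. Angleitner et al. [9] prove that hierarchical approximations of the inverse exist for scalar kernels that are fundamental solutions of differential operators. These results do not cover derivatives of a Gaussian. De Roos et al. [10] accelerate regression from gradients when the dimension exceeds the number of samples.

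The lower bounds of Backurs et al. [11] for kernel methods need a dimension that grows with $N$. The closest precedents for our reduction are those of Kyng and Zhang [12] and Ding et al. [13], who encode general linear systems in trusses and in simplicial complexes. The idea of simulating equations by local gadgets comes from that work. Here the kernel is fixed and analytic, and the gadgets must be made from sample positions.

We also use the exponential conjugation of Combes and Thomas [14], hierarchical matrix arithmetic [15], truncated iterations and continuation [16,17], minimal polynomial bases [18], the Nullstellensatz argument of Smith [19], and the planar crossover [20].

Our contributions are the following: (i) a nearly linear RLS algorithm for all elliptic Gaussian-derivative kernels in fixed dimension; (ii) a reduction from dense linear systems to RLS for every constrained kernel of this family in the plane, with a matching algorithm; (iii) an unconditional separation of the two classes by ranks; and (iv) a classification of the mixtures of divergence-free and curl-free kernels in every fixed dimension.

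Section 2 states the dichotomy. Sections 3 and 4 prove its two halves. Section 5 applies the results to the kernels of [2], and Section 6 concludes.

## 2. Problem formulation and main result

### 2.1. Gaussian-derivative kernels

Let $\varphi(x)=e^{-|x|^2/2}$ on $\mathbb R^P$. Other bandwidths are obtained by rescaling the inputs. The RKHS $\mathcal H_\varphi$ has squared norm proportional to $\int|\hat u(\xi)|^2e^{|\xi|^2/2}d\xi$. Its elements are entire and satisfy $|u(z)|\le\|u\|e^{|\mathrm{Im}\,z|^2}$. By Cauchy's estimate,

$$|\partial^\gamma u(z)|\le C_\gamma\|u\|\,e^{2|\mathrm{Im}\,z|^2}.\tag{1}$$

Let $B(\xi)\neq0$ be a $D\times E$ matrix of real homogeneous polynomials of degree $k\ge0$, and put $S(\xi)=B(\xi)B(\xi)^T$. The *Gaussian-derivative kernel* of $B$ is $\Gamma(x-x')$, where

$$\Gamma(x)=B(\partial)B(-\partial)^T\varphi(x)=(2\pi)^{-P/2}\int e^{i\xi\cdot x}S(\xi)e^{-|\xi|^2/2}d\xi.\tag{2}$$

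Its RKHS $\mathcal H$ consists of the fields $f=B(\partial)u$ with $u\in\mathcal H_\varphi^E$. The norm of $f$ is the least norm of such a $u$.

**Definition 1.** Let $\Lambda\subseteq\mathbb R^D$ be the span of the ranges of all $B(\xi)$, $\xi\in\mathbb R^P$. The kernel is *elliptic* if $B(\xi)$ has range $\Lambda$ for every real $\xi\ne0$. It is *constrained* if $\operatorname{rank}B(\xi)<\dim\Lambda$ for every $\xi$.

A kernel is constrained exactly when its fields satisfy a constant-coefficient linear differential equation that does not follow from $f(x)\in\Lambda$. We say that $B$ has *constant rank* if $\operatorname{rank}B(\xi)$ is the same for all real $\xi\neq0$. In that case the kernel is either elliptic or constrained.

Decomposable Gaussian kernels ($k=0$) are elliptic. The kernels of gradients, incompressible flows, strain tensors and Airy stress tensors are constrained.

### 2.2. Vector-valued regularized least-squares

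Given $x_n\in\mathbb R^P$, $y_n\in\mathbb R^D$, weights $p_n\in[0,1]$ and $\lambda\in(0,1]$, RLS minimizes

$$\Phi(f)=\sum_{n=1}^Np_n|y_n-f(x_n)|^2+\lambda\|f\|_{\mathcal H}^2.\tag{3}$$

The minimizer is $f=\sum_n\Gamma(\cdot-x_n)c_n$ [1]. Let $\tilde\Gamma$ be the Gram matrix, and stack the $c_n$ and $y_n$ into $\mathbf C$ and $\mathbf Y$. Then

$$\mathbf C=W(I+K)^{-1}W\mathbf Y,\qquad K=W\tilde\Gamma W,\qquad W=\operatorname{diag}\big(\sqrt{p_n/\lambda}\big)\otimes I_D .\tag{4}$$

To *solve RLS* with accuracy $\epsilon\in(0,1/2]$ is to compute $\mathbf C$ with error at most $\epsilon\|\mathbf Y\|$. We write $L=\log(2N/\lambda\epsilon)$ and count arithmetic operations. The numbers $P,D,k$ are fixed. We let $\omega>2$ be any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

### 2.3. The dichotomy

For a cube $Q$, let $3Q$ be its concentric triple. A *far-field block* of a matrix has the rows of the samples in $Q$ and the columns of the samples outside $3Q$.

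**Theorem 1.** *Let $P=2$, and fix $B$ of constant rank. Exactly one of the following holds.*

1. *The kernel is elliptic. Then RLS can be solved in $NL^{O(1)}$ operations, and every far-field block of $(I+K)^{-1}$ is within $\epsilon$ of a matrix of rank $L^{O(1)}$.*
2. *The kernel is constrained. Then RLS can be solved in $N^{\omega/2}L^{O(1)}$ operations. An algorithm using $N^\gamma L^{O(1)}$ operations, $\gamma\ge1$, would solve dense $n\times n$ systems of condition number $\kappa$ to accuracy $\epsilon$ in $n^{2\gamma}\log^{O(1)}(n\kappa/\epsilon)$ operations. Moreover, there are instances with $L=O(\log N)$ in which approximating a far-field block within $\epsilon$ requires rank $\sqrt N/\log^{O(1)}N$.*

No algorithm is known that solves dense, polynomially conditioned systems with an exponent below that of matrix multiplication. The exponent $\omega/2$ is optimal in this conditional sense. The statements about ranks are unconditional. Theorem 1 follows from Theorems 2 and 3 and Propositions 1 and 2.

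## 3. A nearly linear algorithm for elliptic kernels

The kernel vanishes on $\Lambda^\perp$, so in this section we take $\Lambda=\mathbb R^D$. After scaling $B$, ellipticity means that, for some $\beta\in(0,1]$,

$$\beta|\xi|^{2k}I\preceq S(\xi)\preceq|\xi|^{2k}I .\tag{5}$$

Constants in this section do not depend on $\beta$.

**Theorem 2.** *In any fixed dimension, if (5) holds, then RLS can be solved deterministically in $N(L/\beta)^{O(1)}$ operations, for arbitrary samples and weights.*

### 3.1. Low-rank structure of the inverse

We call an error *negligible* if it can be made smaller than $e^{-CL}$, for any prescribed $C$, by enlarging other constants. Factors polynomial in $N/\lambda$ preserve this property.

For $\tau\ge1$, let $K^\tau$ be the matrix $K$ of (4) for the auxiliary kernel $\tau^{-P-2k}\varphi(x/\tau)I$. We use two elementary facts.

* **(F1)** The entries of $K$ between points at distance at least $G=C\sqrt L$ are negligible.
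* **(F2)** Up to a negligible error, the rows of $K$ in a cube of side $\rho\ge1$ have rank $O((\rho L)^P)$. For $\rho\ge\tau$, the rows of $K^\tau$ in such a cube have rank $O((\rho L/\tau)^P)$.

For (F2), divide the cube into cubes of side $1$, or $\tau$, and expand the kernel in its first argument to degree $O(L)$ about each center. The series converge geometrically, because $\Gamma$ and $\varphi$ are bounded on every complex strip of fixed width. Neither fact needs ellipticity.

When $k\ge1$ the symbol $S$ vanishes at the origin. Adding $K^\tau$ fills this zero and makes the inverse local at scale $\tau$.

**Lemma 1.** *For $0\le s\le1$ and $\tau\ge1$, the $D\times D$ blocks of $F=(I+sK+sK^\tau)^{-1}$ satisfy*

$$\|F_{mn}\|\le2\exp\big(-c\beta|x_m-x_n|/(\tau G)\big).$$

**Proof.** Let $a\in\mathbb R^P$ with $|a|\le c\beta/(\tau G)$. Multiplying a kernel by $e^{a\cdot x}$ replaces $\xi$ by $\xi+ia$ in its Fourier density. Up to the factor $(2\pi)^{-P/2}$, the two shifted densities are

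$$S_1=S(\xi+ia)e^{-ia\cdot\xi}e^{(|a|^2-|\xi|^2)/2},\qquad S_2=\tau^{-2k}e^{-i\tau^2a\cdot\xi}e^{\tau^2(|a|^2-|\xi|^2)/2}I .$$

They are complex symmetric, so their Hermitian parts are their real parts. We have

$$\|S(\xi+ia)e^{-ia\cdot\xi}-S(\xi)\|\le C|a|(|\xi|+|a|)^{2k-1}+|a||\xi|^{2k+1},\tag{6}$$

where the first term is absent if $k=0$. For small $c$ we obtain three statements.

* If $1/\tau\le|\xi|\le G$, then (6) is at most $\beta|\xi|^{2k}$. Hence $\mathrm{Re}\,S_1\succeq0$.
* If $|\xi|\le G/\tau$, then the phase of $S_2$ is at most $1$ in modulus. Hence $\mathrm{Re}\,S_2\succeq0$.
* If $|\xi|\le1/\tau$, then (6) is at most $Cc\tau^{-2k}$, while $\mathrm{Re}\,S_2\succeq e^{-1/2}\cos(1)\,\tau^{-2k}I$. Hence $\mathrm{Re}(S_1+S_2)\succeq0$.

Only the two Gaussian tails can contribute negatively, and their integrals are $O(e^{-G^2/4})$.

Let $E_a=\operatorname{diag}(e^{a\cdot x_n})\otimes I_D$. For a real vector $z$, put $\hat z(\xi)=\sum_n\sqrt{p_n/\lambda}\,z_ne^{-i\xi\cdot x_n}$, so that $|\hat z|^2\le N\|z\|^2/\lambda$. Then

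$$z^TE_a(K+K^\tau)E_a^{-1}z=(2\pi)^{-P/2}\int\hat z^*\,\mathrm{Re}(S_1+S_2)\,\hat z\,d\xi\ge-\tfrac12\|z\|^2 .$$

It follows that $\|E_aFE_a^{-1}\|\le2$. Now choose $a$ of maximal length in the direction of $x_m-x_n$. □

**Proposition 1.** *Let $X_s=(I+sK)^{-1}$, $0\le s\le1$. Up to a negligible error, each far-field block of $X_s$ has rank at most $r=O((L^{5/2}/\beta)^P)$. The same holds for the full rows of $X_s-I$ in a unit cube.*

**Proof.** Let $Q$ have side $\rho$, and put $\tau=\beta\rho/(CL^{3/2})$. If $\tau<1$, apply (F2) to $X_s-I=-sKX_s$. This case includes unit cubes.

Otherwise use $X_s=F+sFK^\tau X_s$. Let $1_Q$, $1_{3Q}$ and $1_{\rm out}=I-1_{3Q}$ be the coordinate projections. Lemma 1 shows that $1_QF1_{\rm out}$ is negligible. Since $\|F\|,\|X_s\|\le1$, the far-field block differs negligibly from

$$s\,1_QF\,(1_{3Q}K^\tau)\,X_s1_{\rm out}.$$

Apply (F2) to the factor in parentheses. □

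### 3.2. Hierarchical arithmetic

Sort the points along each axis, and shorten every gap longer than $G$ to length $G$. By (F1) this changes $K$ negligibly. The points now lie in a cube of side $2^J$ with $J=O(L)$.

Divide this cube dyadically down to unit cubes. Cubes of side $2^j$ have *level* $j$, and a cube is considered to touch itself. A *block* is a pair of occupied cubes of the same level whose parents touch. At positive levels we also require that the two cubes do not touch. The blocks partition the index pairs, and each cube belongs to $O(1)$ blocks.

Let $\mathcal M_r$ be the set of matrices of rank at most $r$ on every block, stored in factored form. The following fact is standard [15].

**Lemma 2.** *The product of $X,Z\in\mathcal M_r$ belongs to $\mathcal M_{O(rL)}$ and can be computed in $N(rL)^{O(1)}$ operations.*

**Proof.** Split the factors by level and write $XZ=\sum_j(X_jZ_{\le j}+X_{<j}Z_j)$. Each block of $X_j$ or $Z_j$ contributes a matrix of rank at most $r$, supported on $O(1)$ nearby cubes of level $j$. It is found by $r$ matrix–vector products on those cubes.

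The $j$th summand links only points at distance $O(2^j)$. A block of level $i$ therefore receives contributions only from levels $j\ge i-O(1)$, and it receives $O(1)$ contributions from each. □

Fix $\eta=e^{-CL}$ with $C$ large. By Proposition 1, every $X_s$ is within $\eta$ of $I+\mathcal M_r$ in Frobenius norm. The expansions in (F1) and (F2) also give, within the required time, a matrix $\tilde K\in\mathcal M_r$ with $\|\tilde K-K\|_F\le\eta$.

Let $\mathcal T(Z)$ be a nearest point to $Z$ in $I+\mathcal M_r$, up to an additive error $\eta$ in the distance. It is computed by singular value truncation of the factored blocks of $Z-I$. The triangle inequality gives

$$\|\mathcal T(Z)-X_s\|_F\le2\|Z-X_s\|_F+2\eta .\tag{7}$$

### 3.3. The algorithm

**Algorithm 1.** RLS with an elliptic kernel.

1. Set $X=I$ and $s=(4/5)^j$, with $j\ge0$ the least integer such that $s\|\tilde K\|_F\le\eta$.
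2. While $s<1$:
   * set $s\leftarrow5s/4$ and $Z\leftarrow I$;
   * repeat $O(L)$ times: $Z\leftarrow\mathcal T((4X+XZ)/5)$;
   * set $X\leftarrow\mathcal T(2Z-Z(I+s\tilde K)Z)$.
3. Return $WXW\mathbf Y$.

**Proof of Theorem 2.** We show that $\|X-X_s\|_F\le8\eta$ after every pass. This holds initially.

Let $s'=5s/4$. Then $X_{s'}=(4X_s+X_sX_{s'})/5$, and so

$$\tfrac15(4X+XZ)-X_{s'}=\tfrac15(X-X_s)(4I+X_{s'})+\tfrac15X(Z-X_{s'}).$$

Put $e=\|Z-X_{s'}\|_F$. The right side has Frobenius norm at most $8\eta+e/4$. By (7), an inner step replaces $e$ by at most $e/2+18\eta$. After $O(L)$ steps, $e\le37\eta$.

Next,

$$2Z-Z(I+s'K)Z-X_{s'}=-(Z-X_{s'})(I+s'K)(Z-X_{s'}).$$

With $\tilde K$ in place of $K$, the error is at most $(1+\|K\|)(37\eta)^2+2\eta\le3\eta$. Truncation raises it to at most $8\eta$, as claimed.

The output error is at most $8\eta\|\mathbf Y\|/\lambda$. There are $O(L^2)$ products and truncations, each of cost $N(rL)^{O(1)}$. □

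## 4. Constrained kernels in the plane

Throughout this section $P=2$, and constants may depend on $B$.

### 4.1. Upper and lower bounds

**Proposition 2.** *For every fixed $B$, planar RLS can be solved in $N^{\omega/2}L^{O(1)}$ operations.*

**Proof.** Divide the plane into squares of side $G$. In each occupied square, orthonormalize the $L^{O(1)}$ vectors given by (F2). This produces a block diagonal $V$ with orthonormal columns such that $K$ differs negligibly from $VTV^T$, where $T=V^TKV$. By (F1) we may discard the blocks of $T$ between squares that do not touch. The other blocks are computed from the Taylor expansions. Now

$$(I+VTV^T)^{-1}=I-VV^T+V(I+T)^{-1}V^T,$$

and $I+T$ is positive definite.

The graph of touching squares becomes planar when a vertex is added at each crossing of two diagonals. Its subgraphs on $n$ vertices therefore have separators of size $O(\sqrt n)$, computable in linear time. For such graphs, nested dissection with fast matrix multiplication solves a positive definite system in $O(N^{\omega/2})$ operations [21,22]. The block size adds a factor $L^{O(1)}$. □

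**Theorem 3.** *Fix a constrained kernel in the plane, not necessarily of constant rank.*

1. *Let $n\ge2$, $\kappa\geq1$, $A\in[-1,1]^{n\times n}$ with $\|A^{-1}\|\le\kappa$, and $t\in[-1,1]^n$. Computing $z$ with $\|Az-t\|_\infty\le\epsilon$ reduces to one RLS problem with unit weights and $L=O(\log(n\kappa/\epsilon))$. The number of samples and the cost of the reduction are $n^2\log^{O(1)}(n\kappa/\epsilon)$.*
2. *There are arbitrarily large instances with $\lambda\ge N^{-C}$ in which every matrix within $N^{-C}$ of a certain far-field block of $(I+K)^{-1}$ has rank at least $\sqrt N/\log^{C}N$.*

The proof occupies the rest of this section.

### 4.2. A scalar potential

**Lemma 3.** *There are integers $1\le\ell\le m$ with $m$ odd, a polynomial column $b$ homogeneous of degree $\ell$, polynomial rows $a_0,\dots,a_m$ homogeneous of degree $m-\ell$, a homogeneous polynomial $\mu\ne0$, a polynomial column $e$ and a polynomial row $g$ such that*

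$$Be=\mu b,\qquad a_jb=\xi_1^{m-j}\xi_2^j,\qquad a_jB=\xi_1^{m-j}\xi_2^j\,g .\tag{8}$$

**Proof.** Let $\mathcal E$ be the module of polynomial columns that lie in the range of $B$ over the field of rational functions. It is graded, and it is the kernel of a polynomial matrix. By Hilbert's syzygy theorem in two variables, it is free. Let the columns of $B_0$ be a homogeneous basis. Then $B=B_0B_1$ with $B_1$ polynomial.

Some column of $B_0$ has degree $\ell\ge1$, since otherwise $\dim\Lambda$ would equal the generic rank of $B$. Place this column first and call it $b$. Clearing denominators and taking a homogeneous component gives $Be=\mu b$.

We claim that $B_0(\xi)$ is injective for every complex $\xi\ne0$. Otherwise its maximal minors, which are binary forms, have a common real irreducible factor $p$. Reducing modulo $p$, we find a polynomial column $v$, not divisible by $p$, such that $B_0v$ is divisible by $p$. Then $B_0v/p\in\mathcal E$, which contradicts the choice of $B_0$ as a basis.

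By the Nullstellensatz, the ideal of the maximal minors contains all monomials of any large degree $m$. By Cramer's rule, the row $(\xi_1^{m-j}\xi_2^j,0,\dots,0)$ is then of the form $a_jB_0$. We may keep only the component of $a_j$ of degree $m-\ell$. Finally, take $g$ to be the first row of $B_1$. □

Thus a field $f=B(\partial)u$ has a scalar *potential* $w=g(\partial)u$, with

$$\partial_1^{m-j}\partial_2^jw=a_j(\partial)f .\tag{9}$$

For the curl-free kernel, $m=\ell=1$ and $f=\nabla w$.

### 4.3. A planar network for a linear system

A *network* consists of *nets*, each carrying a value, and relations of two kinds:

* a *gate* of ratio $r\in[1,3]$ imposes $v_+-v_0=r(v_--v_0)$ on three nets;
* a *source* prescribes the difference between two nets.

A gate of ratio $2$ says that one value is the mean of two others.

Two nets can cross by means of the three gates

$$v_a+v_b=2v_c,\qquad v_a+v_b'=2v_c,\qquad v_a'+v_b=2v_c .$$

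These force $v_a'=v_a$ and $v_b'=v_b$. They can be drawn without crossings, with $v_c$ in the middle and the terminals in the cyclic order $v_a,v_b,v_a',v_b'$.

We use an $n\times n$ array of tiles. Tile $(i,j)$ is traversed vertically by a line $v_{\rm col}$ and horizontally by a ground line $v_{\rm gr}$. It receives $v_{\rm in}$ from the left and passes $v_{\rm out}$ to the right. Its gates are

$$v_1-v_{\rm gr}=(A_{ij}+2)(v_{\rm col}-v_{\rm gr}),\qquad v_2+v_{\rm gr}=2v_{\rm col},$$
$$v_{\rm in}+v_1=2v_3,\qquad v_{\rm out}+v_2=2v_3,$$

together with a fixed number of crossovers. Hence

$$v_{\rm out}=v_{\rm in}+A_{ij}(v_{\rm col}-v_{\rm gr}).\tag{10}$$

A vertical net on the left, the *bus*, joins all ground lines. The first input of row $i$ is joined to the bus by a source with difference $-t_i$. The last output of each row is joined to the ground line of that row. Let $z_j$ denote $v_{\rm col}-v_{\rm gr}$ in tile $(1,j)$.

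The network has an exact solution with bus value $0$ and $z=A^{-1}t$. It is also stable. Suppose that the values lie in a normed space containing $\mathbb R$, and that each relation holds with error at most $\varepsilon_0$. The ground and column values drift by $O(n\varepsilon_0)$. Summing (10) along rows and using $\|A^{-1}\|\le\kappa$ gives

$$\|Az-t\|_\infty\le Cn^2\varepsilon_0,\qquad \max_{\rm nets}\|v-v_{\rm bus}\|\le(n\kappa)^C(1+\varepsilon_0).\tag{11}$$

The next lemma realizes a gate by Hermite interpolation. Put $d=3m+2$. For $\theta\in[1,2]$, consider the nodes $\eta_-=-4$, $\eta_0=0$, $\eta_+=4\theta$.

**Lemma 4.** *Let $H$ be the polynomial of degree at most $d$ that takes the values $v_-,v_0,v_+$ at these nodes and whose derivatives of orders $1,\dots,m$ vanish there. Its coefficient of degree $d$ is*

$$c(\theta)\big[v_+-v_0-r(\theta)(v_--v_0)\big].$$

*The functions $c$ and $r$ are smooth, $c$ has no zero, $r(1)=1$ and $r(2)\ge4$.*

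**Proof.** Let $\Pi(\eta)=(\eta+4)\eta(\eta-4\theta)$. Then $H'$ is $\Pi^m$ times a polynomial of degree at most one. The coefficient of degree $d$ vanishes exactly when this factor is constant. By uniqueness of $H$, this happens exactly when $v_+-v_0=r(v_--v_0)$, where

$$r=\frac{\int_0^{4\theta}\Pi^m}{\int_0^{-4}\Pi^m}=\theta^{2m+1}\,\frac{\int_0^1[\eta(1-\eta)(1+\theta\eta)]^md\eta}{\int_0^1[\eta(1-\eta)(\theta+\eta)]^md\eta}.$$

Here we used that $m$ is odd. A linear form is determined by its kernel up to a nonzero factor, which gives $c$. Finally $r(1)=1$, and $1+\theta\eta\ge(\theta+\eta)/\theta$ gives $r(\theta)\ge\theta^{m+1}$. □

### 4.4. The training set

Let $\delta>0$ be small, and put

$$m'=m-\ell+1,\quad h=\delta^d,\quad\lambda=h^{2m'},\quad\nu=\lceil C_0\log(1/\delta)\rceil,\quad R=C_1\nu^2,$$

with $C_0,C_1$ large constants. We write $X\lesssim Y$ if $|X|\le(n\kappa\nu)^CY$, where $C$ depends only on $B$. We draw the network in the coordinates $s=x/R$. Since $R\lesssim1$, bounds on derivatives of bounded order are the same in $s$ and in $x$. Operators such as $b(\partial)$ always act in $x$.

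*Drawing.* Each net is a connected union of horizontal and vertical segments. A source is a unit horizontal segment with left end $s^*\in\mathbb Z^2$, which continues straight into its two nets. Apart from this, different nets stay at $\ell_\infty$-distance at least $3$.

A gate consists of three lanes, one for each of its nets, which run side by side through a fixed number of *pinches*. Near a pinch with center $s^*\in\mathbb Z^2$, the lanes are horizontal at heights $s_2^*+\eta_i$, $i\in\{-,0,+\}$. We choose $\theta$ by bisection so that $r(\theta)$ is within $\delta$ of the required ratio. The centers in one gate form a translate of a fixed finite set on which no nonzero polynomial of degree less than $m$ vanishes. Pinches and sources are kept at distance at least $20$ from each other and from all other segments.

The nets can be attached at either end of the lanes, so both cyclic orders of the terminals are available. One drawing of constant size therefore serves for all tiles, with only the height of one lane depending on $A_{ij}$.

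At each pinch we now bend the lanes into the curves

$$s_2=s_2^*+\frac{\eta_i}{q(s_1-s_1^*)},\qquad q(\tau)=1+(\delta^{-1}-1)(1-\tau^2)_+^{\nu}.\tag{12}$$

At the center, their heights are $s_2^*+\delta\eta_i$.

*Samples.* Cut the drawing into $O(n^2)$ *pieces*: sources, arcs (12), and segments of length at most one. Parametrize each over $[-1,1]$, using $\tau=s_1-s_1^*$ for arcs and an affine parameter otherwise.

Let $\sigma$ be the polynomial with $\sigma(0)=0$, $\sigma(1)=1$ and $\sigma'(\tau)$ proportional to $\tau^\nu(1-\tau)^\nu$. Associate with the $i$th source the polynomial $U_0=-t_i\sigma(s_1-s_1^*)$. Associate $U_0=0$ with every other piece.

On each piece take $\lceil C\nu R^2\rceil$ Chebyshev nodes. At each node $x$, place the cluster of samples $x+h\{0,\dots,m'-1\}^2$. The outputs are the values of $b(\partial)U_0$ at these samples. Thus $N=O(n^2\nu^5)$, the outputs vanish except at sources, and $\|\mathbf Y\|\lesssim1$.

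### 4.5. A field that fits the samples

**Lemma 5.** *The RLS minimizer $f$ satisfies $\|f\|_{\mathcal H}\lesssim\delta^{1-d}$, and all its residuals are $\lesssim h^{m'}\delta^{1-d}$.*

**Proof.** Since $\lambda=h^{2m'}$ and $N\lesssim1$, it suffices to construct one field with these bounds and to compare values of $\Phi$. Take the exact solution of the network. Its values are $\lesssim1$.

*Step 1: a piecewise polynomial potential.* In this step extend $\sigma$ by constants outside $[0,1]$. The integer translates of $\chi(s)=\sigma(1-|s_1|)\sigma(1-|s_2|)$ form a partition of unity. For $o\in\mathbb Z^2$, define $U^o$ according to what the square $o+[-1,1]^2$ meets.

* If it meets the rectangle $s^*+[-1,1]\times[-4,8]$ of a pinch, let $U^o=H\big((s_2-s_2^*)\,q(s_1-s_1^*)\big)$, with $H$ from Lemma 4.
* If it meets the $i$th source, let $U^o=-t_i\sigma(s_1-s_1^*)$.
* Otherwise it meets at most one net. Let $U^o$ be the value of that net, or zero if there is none.

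Put $U=\sum_o\chi(s-o)U^o$. Along each piece, all relevant $U^o$ agree through order $m$ with $U_0$ plus the same constant. Hence the derivatives of $U-U_0$ of orders $1,\dots,m$ vanish on the piece.

The coefficients of $H$ are $\lesssim1$. Because the gate relation holds, its coefficient of degree $d$ is $\lesssim\delta$. Since $q\le1/\delta$,

$$\|U\|_\infty\lesssim\delta^{1-d}.\tag{13}$$

The function $U$ is of class $C^{\nu-1}$ and is a polynomial of degree $O(\nu)$ on each unit square of the $s$-grid. For large $C_1$, Markov's inequality gives

$$\|\partial_x^\gamma U\|_\infty\le(C\nu^2/R)^{|\gamma|}\|U\|_\infty\le(2P)^{-|\gamma|}\|U\|_\infty,\qquad|\gamma|<\nu.\tag{14}$$

Since $\ell\ge1$, all derivatives of $b(\partial)(U-U_0)$ of order less than $m'$ vanish at the nodes. Thus $b(\partial)U$ has residuals $\lesssim h^{m'}\delta^{1-d}$.

*Step 2: approximation in the RKHS.* Put $J=\lfloor\nu/4\rfloor$ and $\mathcal S=I-(I-e^{\Delta})^J$, where $e^{\tau\Delta}$ is the heat semigroup. From $e^\Delta-I=\Delta\int_0^1e^{\tau\Delta}d\tau$ and (14),

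$$\|b(\partial)(U-\mathcal SU)\|_\infty\le\|\Delta^Jb(\partial)U\|_\infty\le C2^{-J}\|U\|_\infty.\tag{15}$$

A nonzero constant-coefficient operator has a bounded right inverse on $L^2$ of a bounded domain [23]. Apply this to $\mu(\partial)$ on a square that contains the support of $U$ and the samples with margin $2R$. By homogeneity, the bound is polynomial in the side length. We obtain $U_1$ with $\mu(\partial)U_1=U$ on the square and $\|U_1\|_2\lesssim\delta^{1-d}$.

Let $\zeta$ be a smooth cutoff with bounded derivatives, supported in the square and equal to one within distance $R$ of the support of $U$ and of the samples. Then

$$\mu(\partial)(\zeta U_1)=U+\sum_{|\gamma|<\deg\mu}\partial^\gamma\psi_\gamma,$$

where $\|\psi_\gamma\|_2\lesssim\delta^{1-d}$ and each $\psi_\gamma$ vanishes within distance $R$ of the samples.

Take $u=e(\partial)\mathcal S(\zeta U_1)$. The Fourier multiplier of $\mathcal S$ is at most $Je^{-|\xi|^2}$, so $\|u\|_{\mathcal H_\varphi^E}\lesssim\delta^{1-d}$. By (8),

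$$B(\partial)u=b(\partial)\mathcal SU+\sum_\gamma b(\partial)\partial^\gamma\mathcal S\psi_\gamma .$$

Derivatives of bounded order of the convolution kernel of $\mathcal S$ are at most $C2^Je^{-|x|^2/8J}$. At the samples, the last sum is therefore $\lesssim2^{-J}\delta^{1-d}$. For large $C_0$ we have $2^{-J}\le h^{m'}$. Together with (15), this shows that $B(\partial)u$ has the required bounds. □

Rounding the inputs and outputs to precision $h^{m'}$ changes the residuals of these fields by $\lesssim h^{m'}\delta^{1-d}$, by (1). Lemma 5 is unaffected, so the data can be written with $O(\log(n/\delta))$ bits.

### 4.6. Recovering the solution

Write the minimizer as $f=B(\partial)u$, with

$$u=\sum_jB(-\partial)^T\varphi(\cdot-x_j)c_j,\qquad w=g(\partial)u.\tag{16}$$

Then $\|u\|=\|f\|_{\mathcal H}$. By (1), all derivatives of $f$ and $w$ of bounded order are $\lesssim\delta^{1-d}$ on $\mathbb R^2$.

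**Lemma 6.** *On every piece, $\nabla^m(w-U_0)\lesssim\delta$.*

**Proof.** Consider the Taylor polynomial of degree $m'-1$ of $f-b(\partial)U_0$ at a node. By Lemma 5 and Taylor's theorem, its values on the cluster are $\lesssim h^{m'}\delta^{1-d}$. The cluster is a grid of mesh $h$ that determines this polynomial. Its derivatives of order $m'-1$ are therefore $\lesssim h\delta^{1-d}=\delta$. By (8) and (9), the claim holds at the nodes.

To pass to the whole piece, continue the parametrization to the complex $c/\nu$-neighborhood of $[-1,1]$. There the polynomial $1+(\delta^{-1}-1)(1-\tau^2)^\nu$ has modulus at least $1/2$. Indeed, if $|1-\tau^2|\le1/2$, its second term has modulus at most $2^{-\nu}/\delta\le1/2$. Otherwise $|\arg(1-\tau^2)|\le\pi/2\nu$, and that term has nonnegative real part.

So the parametrization is holomorphic on this neighborhood, with imaginary part $O(R)$ in the $x$-coordinates. By (1), each component of $\nabla^m(w-U_0)$ along the piece is holomorphic there and $\lesssim\delta^{1-d}e^{CR^2}$.

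For a function bounded by one on such a neighborhood, interpolation at $n_0$ Chebyshev nodes has error $O(\nu e^{-c'n_0/\nu})$ and Lebesgue constant $O(\log n_0)$ [24]. Our choice $n_0=\lceil C\nu R^2\rceil$ makes the error $\lesssim\delta$. □

**Proof of Theorem 3.** *Nets and sources.* Let $T_s$ be the Taylor polynomial of $w$ of degree $m-1$ at $s$. Its derivative with respect to $s$ involves only $\nabla^mw(s)$. By Lemma 6, its coefficients change by $\lesssim\delta$ along a net.

Assign to each net the polynomial $\pi=T_s$ at one of its points. All derivatives of $w-\pi$ of order at most $m$ are then $\lesssim\delta$ on that net. The same argument, applied to $w-U_0$, shows that the source relations hold for these polynomials with error $\lesssim\delta$. Let $Z=\max\|\pi-\pi_{\rm bus}\|$, where the norm is the largest modulus of a coefficient.

*Gates.* At a pinch with center $s^*$, let

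$$F(\eta)=(w-\pi_0)(s_1^*,\,s_2^*+\delta\eta).$$

Then $F^{(d)}\lesssim\delta^d\delta^{1-d}=\delta$. Hence the divided difference of $F$ at $\eta_-,\eta_0,\eta_+$, each repeated $m+1$ times, is $\lesssim\delta$.

This divided difference is the coefficient of degree $d$ of the Hermite interpolant of $F$. It is a linear form with bounded coefficients in the data $F^{(j)}(\eta_i)$, $0\le j\le m$. By (12) the three points lie on the three lanes. Up to errors $\lesssim\delta(1+Z)$, the data are therefore $(\pi_i-\pi_0)(s^*)$ for $j=0$ and zero for $j\ge1$. Lemma 4 gives

$$\big[\pi_+-\pi_0-r(\pi_--\pi_0)\big](s^*)\lesssim\delta(1+Z),$$

where $r$ is the required ratio. The centers of a gate determine polynomials of degree less than $m$. So the same bound holds for the coefficients of the polynomial in brackets.

*Solution.* We have shown that the polynomials satisfy all network relations with error $\varepsilon_0\lesssim\delta(1+Z)$. By (11), $Z\lesssim1+\delta(1+Z)$. Choose $\delta=(\epsilon/n\kappa)^{C_2}$ with $C_2$ large. Then $Z\lesssim1$, and (11) gives $Az-t\lesssim\delta$ coefficientwise. The constant coefficients of the $z_j$ thus solve the system with error at most $\epsilon/2$.

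To compute them, solve RLS with accuracy $\delta$. Then use (16) to find the Taylor polynomials of $w$ at two points of each tile $(1,j)$. The error in $\mathbf C$ contributes $\lesssim\delta$. Since $\|\mathbf C\|\le\|\mathbf Y\|/\lambda$, samples farther than $R$ from the evaluation point also contribute $\lesssim\delta$. Only $\nu^{O(1)}$ samples remain for each evaluation. This proves part 1.

*Ranks.* Take $A=I$ and $\epsilon=1/4$. Let $Q$ be a square that contains the tiles with margin $R$. Lengthen the horizontal lines so that the sources lie outside $3Q$. There are still $O(n^2)$ pieces.

The sample positions do not depend on $t$. The map $t\mapsto\mathbf Y$ is linear and supported outside $3Q$, and the read-out is linear and uses only coefficients in $Q$. Both maps have norm $N^{O(1)}$. Their composition with $\lambda^{-1}$ times the far-field block is within $1/4$ of the identity on $(\mathbb R^n,\|\cdot\|_\infty)$. It remains invertible when the block is perturbed by $N^{-C}$. The perturbed block therefore has rank at least $n$. □

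## 5. Application to divergence-free and curl-free kernels

Let $D=P\ge2$. The curl-free kernel $\Gamma_{cf}$ has $B(\xi)=\xi$. The divergence-free kernel $\Gamma_{df}$ has the columns $\xi_i\mathbf e_j-\xi_j\mathbf e_i$, $i<j$. The mixture $\Gamma_\alpha=\alpha\Gamma_{df}+(1-\alpha)\Gamma_{cf}$ has symbol

$$S(\xi)=\alpha(|\xi|^2I-\xi\xi^T)+(1-\alpha)\xi\xi^T .$$

**Theorem 4.** *Fix $P\ge2$.*

1. *If $0<\alpha<1$, then RLS with $\Gamma_\alpha$ can be solved in $N(L/\beta)^{O(1)}$ operations, where $\beta=\min(\alpha,1-\alpha)$.*
2. *If $\alpha\in\{0,1\}$, then both conclusions of Theorem 3 hold for $\Gamma_\alpha$.*
3. *An algorithm for part 1 using $N(L+\log(1/\beta))^{O(1)}$ operations would solve the systems of Theorem 3 in $n^2\log^{O(1)}(n\kappa/\epsilon)$ operations.*

**Proof.** Part 1 is Theorem 2. For part 2 we may assume $P\ge3$. Write points as $(x,x')\in\mathbb R^2\times\mathbb R^{P-2}$, and use the planar drawing with $m=\ell=1$ and $d=5$. Put

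$$\chi_1(x')=\prod_i\big(1-(x_i'/R)^2\big)_+^\nu .$$

The function $U(x)\chi_1(x')$ satisfies (13) and (14). Step 2 of Lemma 5 applies to it with $\mu=1$.

*Curl-free case.* Take $b=\xi$ and place the samples in the plane $x'=0$, padding the outputs with zeros. On this plane $\nabla(U\chi_1)=(\nabla U,0)$, so Lemma 5 holds. Section 4.6 applies to the restriction of the potential to the plane.

*Divergence-free case.* Take $b=(-\xi_2,\xi_1,0,\dots,0)^T$ and $\Omega'=[-R,R]^{P-2}$. Let $\Omega$ be a square of side $O(nR)$ that contains the drawing and the origin. We place tensor Chebyshev grids, with $\lceil C\nu R^2\rceil$ nodes per direction, on two kinds of sets:

* each piece times $\Omega'$, with outputs $\chi_1b(\partial)U_0$;
* each $R\times R$ cell of $\Omega$ times each face of $\Omega'$, with outputs zero.

There are $n^2\nu^{O(1)}$ samples. The field $\chi_1b(\partial)U$ fits all of them, so Lemma 5 holds. The interpolation argument of Lemma 6, applied in each variable, shows that the minimizer has residual $\lesssim\delta$ everywhere on these sets.

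Define the planar field

$$V(x)=\Big(\int\chi_1\Big)^{-1}\int_{\Omega'}(f_2,-f_1)(x,x')\,dx' .$$

On each piece, $V-\nabla U_0\lesssim\delta$. Since $f$ is divergence-free and $f\lesssim\delta$ on $\Omega\times\partial\Omega'$, we have $\partial_1V_2-\partial_2V_1\lesssim\delta$ on $\Omega$. Consequently

$$w(x)=\int_0^{x_1}V_1(\tau,0)\,d\tau+\int_0^{x_2}V_2(x_1,\tau)\,d\tau$$

satisfies $\nabla w-V\lesssim\delta$ on $\Omega$. Also $\partial_2^5w=\partial_2^4V_2\lesssim\delta^{-4}$. These are the properties of $w$ used for nets, sources and gates in Section 4.6.

Up to an error $\lesssim\delta$, each $z_j$ is the integral of $V$ along a segment inside one tile. Tensor Chebyshev quadrature computes it linearly from $\nu^{O(1)}$ nearby coefficients. Both conclusions follow as before.

For part 3, replace $\Gamma_0$ by $\Gamma_\alpha$ in a hard instance. This changes $\mathbf C$ by at most $CN\alpha\lambda^{-2}\|\mathbf Y\|$, which is below $\delta\|\mathbf Y\|$ when $\alpha$ is a large fixed power of $\delta$. □

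*Relation to robust vector field learning.* Before sparse approximation, the field update in the EM algorithm of [2] is problem (3), with the inlier probabilities as weights and $\lambda$ multiplied by the noise variance. Theorem 2 is uniform in the weights. For nonzero decomposable Gaussian kernels and fixed proper mixtures, each update can therefore be computed to high accuracy in nearly linear time, without choosing a number of basis functions. This says nothing about the number of EM iterations.

## 6. Conclusion

For homogeneous constant-rank Gaussian-derivative kernels in the plane, one algebraic property governs the worst-case structure of RLS: whether the kernel imposes a differential constraint. Without a constraint, the inverse has far-field blocks of low numerical rank and can be computed in nearly linear time. With any constraint, a training set can encode a dense linear system of order about $\sqrt N$. In every fixed dimension at least two, the divergence-free and curl-free kernels admit this encoding, while their fixed proper mixtures admit the fast algorithm.

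The results have limits. The lower bound on time is a reduction, and its instances use specially placed samples and small $\lambda$. The logarithmic powers in Algorithm 1 are large, and we have not tested it numerically. We leave open general constraints in dimension at least three, and planar kernels that are neither elliptic nor constrained.
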